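# A bundle method for globally minimizing a sum of convex functions with affine or log-concave probability weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic bundle method that finds a global minimizer, to accuracy $\epsilon$, of the nonconvex function $h(x)=\sum_{i=1}^m p_i(x)f_i(x)$ over a compact convex set of radius $R$ in $\mathbb{R}^n$. The costs $f_i$ are convex with subgradients bounded by $L$, and the weights $p_i(x)$ are known scenario probabilities. The weights may be affine. They may also be log-concave, if their logarithmic gradients and the differences between costs are bounded. The method evaluates the costs at $O(Ke^{3CK})$ points. Here $K=(GR/\epsilon)^2\ge1$, $G$ is an explicit Lipschitz-type constant ($G=2L$ for affine weights), and $C$ is the Shannon capacity of the channel that sends a decision to a random scenario. There is no other dependence on $n$ or $m$. For affine weights, every $C\ge0$ and $\epsilon<LR/32$, we prove a worst-case lower bound of the same form for all randomized methods. Dimension-free bounds are impossible for general smooth weights, and for methods that see only $h$ and its gradients.

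**Key words.** Global optimization, stochastic programming, decision-dependent probabilities, bundle methods, oracle complexity, channel capacity.

## 1 Introduction

We study the global solution of the problem

$$\text{minimize}\quad h(x):=\sum_{i=1}^m p_i(x)f_i(x)\quad\text{over all}\quad x\in S. \tag{1.1}$$

The set $S\subset\mathbb{R}^n$ is compact and convex, and lies within distance $R$ of a given point $x^1\in S$. The weights $p_i$ are continuously differentiable and form a probability vector $p(x)$ at each $x\in S$. Both $S$ and $p$ are known. The costs $f_i:\mathbb{R}^n\to\mathbb{R}$ are convex and are given by an oracle: one *call* at $x\in S$ returns $f_i(x)$ and a subgradient $g_{f_i}(x)$ with $|g_{f_i}(x)|\le L$, for $i=1{:}m$. We seek an *$\epsilon$-minimizer*, i.e., a point $x\in S$ with $h(x)\le h^*+\epsilon$, where $h^*=\min_S h$.

Problem (1.1) is a stochastic program in which the decision changes the probabilities of the scenarios. Following a suggestion of Ruszczyński, Kiwiel [Kiw94] gave a bundle method for it whose accumulation points are stationary. He argued that using the structure of $h$ should pay off, and that nearly constant weights should bring the method close to its convex predecessors. This leaves a basic question. With constant probabilities, an $\epsilon$-minimizer costs $\Theta((LR/\epsilon)^2)$ calls in high dimension [NeY83]. What does it cost when the probabilities depend on the decision?

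Our method works under either of two conditions, neither of which makes $h$ convex.

**(A)** For each $x\in S$, the function $y\mapsto\sum_i p_i(y)f_i(x)$ is convex on $S$. In this case let $G=2L$.

**(B)** On $S$, each $p_i$ is positive, $\ln p_i$ is concave, $|\nabla\ln p_i|\le\Lambda$, and $|f_i-f_j|\le B$ for all $i,j$. In this case let $G=L+B\Lambda$.

Condition (A) holds for all affine weights, however large their gradients. Condition (B) covers logit probabilities and products of positive affine or logit factors, which arise from independent failures and from scenario trees.

The relevant measure of decision dependence is informational. Let $q$ be a probability vector and $C$ a number such that

$$D(p(z)\,\|\,q):=\sum_{i=1}^m p_i(z)\ln\frac{p_i(z)}{q_i}\le C\quad\text{for all } z\in S. \tag{1.2}$$

The least possible $C$ is the Shannon capacity of the channel with input $z$ and output distribution $p(z)$; cf. [CsK11]. Let $K=(GR/\epsilon)^2\ge1$. Under (A) or (B), our method finds an $\epsilon$-minimizer in

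$$\lceil 130\,K\exp(3CK)\rceil \tag{1.3}$$

calls. Conversely, for affine weights, every $C\ge0$ and every $\epsilon<LR/32$, any randomized method needs

$$10^{-3}K\exp(10^{-5}CK) \tag{1.4}$$

calls in the worst case, with $n$ and $m$ unrestricted. Thus affine decision dependence multiplies the complexity of convex minimization by $\exp(\Theta(CK))$, up to a constant factor. The same lower bound holds under (B) when $C\le1/4$. We have not tried to optimize the constants.

One may always take $C=\ln m$, so for fixed $K$ the work is polynomial in $m$ and $n$, counting convex subproblems as single operations. For affine weights on a centrally symmetric set, such as a box or a ball, one may take $C=\ln2$. The number of calls then depends on $LR/\epsilon$ alone. Yet on a box, a method that sees only $h$ and its gradients may need exponentially many calls in $n$. These facts, together with (1.3) for small $C$, give precise counterparts in global optimization of Kiwiel's two remarks.

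Other work on decision-dependent probabilities finds stationary points [LiC22], employs general global solvers [HBT18], or is exact when only finitely many distributions can occur [PaH25]. Exact minimization is NP-hard already for one product of affine functions [Mat96], and the approximation schemes for low-rank objectives in [MiS13] are exponential in the rank. In machine learning, $h$ is called the performative risk [PZMH20]. Condition (A) is the mixture dominance of Miller, Perdomo and Zrnic [MPZ21], who add strong convexity and weak dependence to make $h$ convex. The global method of [JZM22] avoids convexity by covering the decision set, at a cost that can be exponential in $n$.

The closest upper bounds known to us are those of Barman [Bar18] and of Brandão and Harrow [BrH15]. They treat bilinear problems by enumerating empirical distributions of small samples, which gives bounds of the type $m^{O(K)}$. Information-theoretic convergence rates for relaxations of bilinear problems appear in [ZKSP26]. We treat arbitrary convex costs given by an oracle, admit nonlinear weights, replace $\ln m$ by the capacity, and prove a matching lower bound for affine weights. Other borrowed ideas are credited where they are used.

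The method is derived in §2 and analyzed in §3. The lower bounds are proved in §4.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $1{:}m$ stands for $1,\dots,m$, and $t_+=\max\{t,0\}$. Terms of (1.2) with $p_i(z)=0$ are zero. The constants $L$ and $R$ are positive.

## 2 The method

The method of [Kiw94] uses one convex model of $h$, which is accurate near the current point. We use $m$ convex models, one per scenario. None of them need minorize $h$. However, at every $z\in S$, their average *under the probabilities $p(z)$* will be at most $h(z)$.

We first deal with the weights. Suppose the oracle has been called at $x\in S$. We define a point $\hat x\in S$, a number $\hat h$ and vectors $b_1,\dots,b_m$ without further calls. Under (A), let

$$\psi(w)=\min\Big\{\sum_i p_i(y)f_i(x)+L|y-w| : y\in S\Big\},\quad w\in\mathbb{R}^n. \tag{2.1}$$

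As an infimal convolution with $L|\cdot|$, the function $\psi$ is finite, convex and $L$-Lipschitz. Let $\hat h=\psi(x)$, let $\hat x$ attain this minimum, and let all $b_i$ equal one vector $b\in\partial\psi(x)$. Thus $\hat x$ and $b$ come from primal and dual solutions of one convex problem. Under (B), let

$$\hat x=x,\qquad \hat h=h(x),\qquad b_i=\big[f_i(x)-\max_j f_j(x)\big]\nabla\ln p_i(x). \tag{2.2}$$

**Lemma 2.1.** *Under (A) or (B), we have $h(\hat x)\le\hat h$, $|b_i|\le G-L$ for $i=1{:}m$, and*

$$\sum_i p_i(z)\big[\hat h+\langle b_i,z-x\rangle\big]\le\sum_i p_i(z)f_i(x)\quad\text{for all } z\in S. \tag{2.3}$$

**Proof.** Suppose (A) holds. The subgradient bound makes each $f_i$ $L$-Lipschitz on $S$, so

$$h(\hat x)\le\sum_i p_i(\hat x)f_i(x)+L|\hat x-x|=\hat h.$$

Since $\psi$ is $L$-Lipschitz, $|b|\le L$. The left side of (2.3) equals $\psi(x)+\langle b,z-x\rangle\le\psi(z)$. Taking $y=w=z$ in (2.1) bounds $\psi(z)$ by the right side.

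Suppose (B) holds, and let $\Delta_i=\max_jf_j(x)-f_i(x)\in[0,B]$. Then $|b_i|\le B\Lambda$. Using in turn $\sum_ip_i=1$, the inequality $t-1\ge\ln t$ and the concavity of $\ln p_i$, we get

$$\begin{aligned}\sum_ip_i(z)f_i(x)-h(x)&=\sum_i\Delta_i\,[p_i(x)-p_i(z)]\ \ge\ \sum_i\Delta_i\,p_i(z)\ln\frac{p_i(x)}{p_i(z)}\\ &\ge\sum_i\Delta_i\,p_i(z)\langle\nabla\ln p_i(x),x-z\rangle=\sum_ip_i(z)\langle b_i,z-x\rangle.\qquad\square\end{aligned}$$

The logarithmic inequality, with the roles of $x$ and $z$ exchanged, is used in [LeR16] for local improvement of log-concave policies. Averaging under the distribution of a comparison point is familiar from [KaL02].

At iteration $k$ the oracle is called at a point $x^k\in S$. Let $\hat x^k$, $\hat h^k$ and $b_i^k$ be the objects of Lemma 2.1 for $x=x^k$. As in [Kiw94], we model $f_i$ by accumulated linearizations, indexed by any set $J_i^k\subset\{1{:}k\}$ with $k\in J_i^k$. The cost models and the *scenario models* are

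$$\check f_i^k(y)=\max\{f_i(x^j)+\langle g_{f_i}(x^j),y-x^j\rangle: j\in J_i^k\}, \tag{2.4a}$$

$$\check h_i^k(y)=\hat h^k+\langle b_i^k,y-x^k\rangle+\check f_i^k(y)-f_i(x^k). \tag{2.4b}$$

Each $\check h_i^k$ is convex and $G$-Lipschitz, and $\check h_i^k(x^k)=\hat h^k$. Since $\check f_i^k\le f_i$, (2.3) yields the announced property

$$\sum_ip_i(z)\,\check h_i^k(z)\le h(z)\quad\text{for all } z\in S. \tag{2.5}$$

Each scenario proposes a *trial point*

$$y_i^k=\arg\min\{\check h_i^k(y)+u|y-x^k|^2/2: y\in S\},\quad i=1{:}m, \tag{2.6}$$

where $u>0$. One more trial point, $y_0^k=x^1$, stands for a restart. If we knew $p(z)$ for a global minimizer $z$, then following scenarios drawn from $p(z)$ would lead to an $\epsilon$-minimizer. Since $p(z)$ is unknown, we use $q$ instead, and give the trial points the probabilities

$$\lambda_0=\frac1{K+1},\qquad\lambda_i=\frac{K}{K+1}\,q_i,\quad i=1{:}m. \tag{2.7}$$

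To choose among them deterministically, we use the kernel $\kappa(x,y)=\exp(-\beta|x-y|^2)$, where $\beta>0$, and the *deficit*

$$r^k(y)=\sum_{j=1}^k\sum_{i=0}^m\lambda_i\,\kappa(y_i^j,y)-\sum_{j=2}^k\kappa(x^j,y). \tag{2.8}$$

It compares the visits near $y$ prescribed by (2.7) with those actually made.

**Algorithm 2.2.**

**Step 0** (*Initiation*). Choose $\epsilon\in(0,GR]$, and $q$ and $C$ satisfying (1.2). Put $k=1$ and

$$K=(GR/\epsilon)^2,\qquad u=G^2/\epsilon,\qquad\beta=(CK+1)/R^2,\qquad N=\lceil130Ke^{3CK}\rceil.$$

**Step 1** (*Model updating*). Call the oracle at $x^k$. Find $\hat x^k$, $\hat h^k$ and $b_i^k$, choose the sets $J_i^k$, and form the models (2.4).

**Step 2** (*Trial point finding*). Put $y_0^k=x^1$ and solve the subproblems (2.6).

**Step 3** (*Selection*). Let $x^{k+1}$ be a point of $\{y_0^k,\dots,y_m^k\}$ at which $r^k$ is largest.

**Step 4** (*Stopping criterion*). If $k=N$, return a point $\hat x^j$, $j\le N$, with the least $\hat h^j$. Otherwise repeat from Step 1 with $k+1$ in place of $k$.

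If $S$ is polyhedral, the subproblems (2.6) are quadratic programs. For $J_i^k=\{k\}$ they are projections on $S$. Linearizations of the costs are valid everywhere, so they may be kept across restarts. Under (B), the average $\sum_ip_i(x^k)\check h_i^k$ coincides on $S$ with the model of [Kiw94, (4.1c)].

Step 3 applies the kernel herding rule of [CWS10] to the transitions of a random walk. It takes $O(km^2n)$ operations, counting an exponential as one. The values $h(x^k)$ need not decrease.

## 3 Convergence

In this section we assume (A) or (B) and fix a global minimizer $z$ of $h$ on $S$. We say that iteration $k$ *fails* if $\hat h^k>h^*+\epsilon$. If it does not fail, then $\hat x^k$ is an $\epsilon$-minimizer by Lemma 2.1. Let $\delta=\epsilon/G$, so that

$$\beta\delta^2=C+1/K,\qquad\beta R^2=CK+1. \tag{3.1}$$

We begin with the progress that would be made under the unknown probabilities $p(z)$.

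**Lemma 3.1.** (i) *$|y_i^k-x^k|\le\delta$ for $i=1{:}m$.*

(ii) *If iteration $k$ fails, then $\sum_{i=1}^mp_i(z)|y_i^k-z|^2\le|x^k-z|^2-\delta^2$.*

**Proof.** Let $t_i=|y_i^k-x^k|$. The objective of (2.6) is strongly convex, and $\check h_i^k(y_i^k)\ge\hat h^k-Gt_i$. Hence, for all $y\in S$,

$$\check h_i^k(y)+\frac u2|y-x^k|^2\ \ge\ \hat h^k-Gt_i+\frac u2t_i^2+\frac u2|y-y_i^k|^2. \tag{3.2}$$

Taking $y=x^k$ gives $ut_i^2\le Gt_i$, so $t_i\le G/u=\delta$. This proves (i).

Next, $-Gt_i+ut_i^2/2\ge-G^2/(2u)=-\epsilon/2$. Thus (3.2) with $y=z$ gives

$$|y_i^k-z|^2\le|x^k-z|^2+\frac2u\Big[\check h_i^k(z)-\hat h^k+\frac\epsilon2\Big].$$

Multiply by $p_i(z)$ and sum. By (2.5), the average of the bracket is at most $h^*-\hat h^k+\epsilon/2<-\epsilon/2$. Since $\epsilon/u=\delta^2$, (ii) follows. $\square$

Under $q$, the mean squared distance to $z$ may increase. The next result shows that an exponential potential still makes progress.

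**Lemma 3.2.** *Let $\gamma=e^{-CK-1}/(K+1)$. If iteration $k$ fails, then*

$$\sum_{i=0}^m\lambda_i\,\kappa(y_i^k,z)\ge\kappa(x^k,z)+\gamma. \tag{3.3}$$

**Proof.** Let $I=\{i:p_i(z)>0\}$. By (1.2), $q_i>0$ for $i\in I$. Jensen's inequality, (1.2), Lemma 3.1(ii) and (3.1) give

$$\begin{aligned}\sum_{i=1}^mq_i\,\kappa(y_i^k,z)&\ge\sum_{i\in I}p_i(z)\exp\Big(-\ln\frac{p_i(z)}{q_i}-\beta|y_i^k-z|^2\Big)\\&\ge\exp\big(-C-\beta|x^k-z|^2+\beta\delta^2\big)=e^{1/K}\kappa(x^k,z).\end{aligned}$$

Since $e^{1/K}K/(K+1)\ge1$, the terms of (3.3) with $i\ge1$ sum to at least $\kappa(x^k,z)$. The remaining term is $\lambda_0\kappa(x^1,z)\ge\lambda_0e^{-\beta R^2}=\gamma$. $\square$

We now show that Step 3 reproduces the averages in (3.3) with an error independent of the dimension.

**Lemma 3.3.** *For $l=1{:}N$,*

$$\sum_{k=1}^l\Big[\sum_{i=0}^m\lambda_i\,\kappa(y_i^k,z)-\kappa(x^{k+1},z)\Big]\le\big[2l(C+2/K)\big]^{1/2}. \tag{3.4}$$

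**Proof.** Work in $L^2(\mathbb{R}^n)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The functions $\Phi(x)=(4\beta/\pi)^{n/4}\exp(-2\beta|\cdot-x|^2)$ satisfy $(\Phi(x),\Phi(y))=\kappa(x,y)$. In particular, they have unit norm. Let

$$\bar\Phi^k=\sum_{i=0}^m\lambda_i\Phi(y_i^k),\qquad\zeta^0=0,\qquad\zeta^k=\zeta^{k-1}+\bar\Phi^k-\Phi(x^{k+1}).$$

By (2.8), $r^k(y)=(\zeta^{k-1}+\bar\Phi^k,\Phi(y))$. Hence Step 3 minimizes $\|\zeta^{k-1}+\bar\Phi^k-\Phi(y)\|^2$ over the trial points. The minimum is at most the $\lambda$-average, in which the cross terms cancel. Therefore

$$\|\zeta^k\|^2-\|\zeta^{k-1}\|^2\le\sum_{i=0}^m\lambda_i\|\bar\Phi^k-\Phi(y_i^k)\|^2\le\sum_{i=0}^m\lambda_i\|\Phi(x^k)-\Phi(y_i^k)\|^2,$$

because the mean minimizes the mean squared distance. The last sum equals $2\sum_i\lambda_i[1-\kappa(x^k,y_i^k)]$. By Lemma 3.1(i), the inequality $1-e^{-t}\le t$ and (3.1), it is at most $2(\lambda_0+\beta\delta^2)\le2(C+2/K)$.

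Thus $\|\zeta^l\|^2\le2l(C+2/K)$. The left side of (3.4) is $(\zeta^l,\Phi(z))\le\|\zeta^l\|$. $\square$

The last two lemmas yield the upper bound (1.3).

**Theorem 3.4.** *Suppose (A) or (B) holds, $q$ and $C$ satisfy (1.2), and $K=(GR/\epsilon)^2\ge1$. Then Algorithm 2.2 returns an $\epsilon$-minimizer of (1.1) after $\lceil130Ke^{3CK}\rceil$ oracle calls.*

**Proof.** Suppose all $N$ iterations fail. Summing (3.3) and using (3.4) and $0<\kappa\le1$, we get

$$N\gamma\le\big[2N(C+2/K)\big]^{1/2}+\kappa(x^{N+1},z)-\kappa(x^1,z)\le\frac{N\gamma}2+\frac{C+2/K}{\gamma}+1.$$

Since $1/\gamma\le2eKe^{CK}$ and $CK+2\le2e^{CK}$, it follows that

$$N\le\frac2\gamma+\frac{2(C+2/K)}{\gamma^2}\le4eKe^{CK}+8e^2K(CK+2)e^{2CK}\le(4e+16e^2)Ke^{3CK}.$$

But $4e+16e^2<130$, a contradiction. Hence the returned point satisfies $h(\hat x^j)\le\hat h^j\le h^*+\epsilon$. $\square$

Random selection improves the constant in the exponent.

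**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let Step 3 put $x^{k+1}=y_i^k$, where $i$ is drawn from $\lambda$ independently of the past, and omit the stopping test. Then the expected number of iterations preceding the first one with $\hat h^k\le h^*+\epsilon$ is at most $(K+1)e^{CK+1}$.*

**Proof.** Let $\nu$ be this number. The event $\{\nu\ge k\}$ is determined before $x^{k+1}$ is drawn. On this event, the conditional expectation of $\kappa(x^{k+1},z)-\kappa(x^k,z)$ is at least $\gamma$, by Lemma 3.2. Summing over $k\le\min\{\nu,l\}$ gives $\gamma\,\mathbb{E}\min\{\nu,l\}\le1$. Now let $l\to\infty$. $\square$

This version solves only one subproblem (2.6) per iteration and does not need to know $C$. Its bound holds with $D(p(z)\|q)$ in place of $C$, because (1.2) was used only at the minimizer $z$.

Suitable $q$ and $C$ are easy to find.

**Lemma 3.6.** (i) *Let $\pi_i=\max_Sp_i$ and $\Pi=\sum_i\pi_i$. Then (1.2) holds with $q=\pi/\Pi$ and $C=\ln\Pi\le\ln m$.*

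(ii) *If the weights are affine, then $\Pi\le n+1$. If, in addition, $S$ is centrally symmetric, then $\Pi\le2$.*

(iii) *If $p_i>0$ and $|\nabla\ln p_i|\le\Lambda$ on $S$ for all $i$, then (1.2) holds with $q=p(x^1)$ and $C=\Lambda^2R^2/2$.*

**Proof.** (i) We have $p_i\le\Pi q_i$ on $S$, and $\pi_i\le1$.

(ii) Suppose $\bar x\in S$ and $a>0$ are such that $\bar x-(y-\bar x)/a\in S$ for all $y\in S$. Nonnegativity of $p_i$ at this point gives $p_i(y)\le(1+a)p_i(\bar x)$, so $\Pi\le1+a$. A center of symmetry has this property with $a=1$. By the Minkowski–Radon theorem [BoF87], the centroid of $S$ in its affine hull has it with $a=n$.

(iii) Fix $y\in S$, draw $i$ from $p(y)$, and let $X=\ln(q_i/p_i(y))$. Then $|X|\le\Lambda R$ and $\mathbb{E}e^X=1$. Hoeffding's lemma [Hoe63] gives $\ln\mathbb{E}e^X\le\mathbb{E}X+\Lambda^2R^2/2$, and $\mathbb{E}X=-D(p(y)\|q)$. $\square$

**Corollary 3.7.** *For affine weights and $K=(2LR/\epsilon)^2\ge1$, an $\epsilon$-minimizer can be found deterministically in $\lceil130K\min\{m,n+1\}^{3K}\rceil$ calls. If $S$ is centrally symmetric, $\lceil130K\,8^K\rceil$ calls suffice.* $\square$

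**Remark 3.8.** Under (A), nonnegative weights need not sum to one. Scale them so that $\sum_ip_i\le1$ on $S$, scale $\epsilon$ likewise, and add a scenario with zero cost and the remaining probability. Thus Theorem 3.4 covers sums of products $p_if_i$ of nonnegative convex functions. Only continuity of the weights is needed in this case.

**Remark 3.9.** Suppose that in (B) only $\ln p_i-\rho|\cdot|^2/2$ is concave, for some $\rho\ge0$. This allows all positive, twice continuously differentiable probabilities. The last inequality in the proof of Lemma 2.1 then loses at most $B\rho|z-x|^2/2\le2B\rho R^2$, and so does (2.5). Raising the failure threshold by this amount shows that Algorithm 2.2 returns an $(\epsilon+2B\rho R^2)$-minimizer.

**Remark 3.10.** Under (A), Theorem 3.5 extends to scenarios $\omega$ with densities $p_\omega(x)$. Assume that the oracle's answers are measurable in $\omega$, and that $\int p_\omega(y)f_\omega(x)\,d\omega$ is finite and continuous on $S\times S$. With $J^k_\omega=\{k\}$ the trial points are measurable, and the proofs hold with integrals in place of sums. For example, let $\omega$ be Gaussian with mean $Ax$ and identity covariance, and let the cost be convex in $x$ and in $\omega$ separately. Then (A) holds, and $q=p(x^1)$ gives $C=\|A\|^2R^2/2$, where $\|A\|$ is the spectral norm.

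## 4 Lower bounds

We now prove (1.4). The construction places exponentially many convex problems in separate valleys of $h$. Just one valley is deep, and its depth cannot be tested until its convex problem has been solved.

Fix $C\ge0$ and $\epsilon<LR/32$, and let $K=(2LR/\epsilon)^2$. By scaling the variables and the costs, we may assume $L=R=2$, so that $\epsilon<1/8$ and $K=64/\epsilon^2$. Let $T=\lceil\epsilon^{-2}\rceil-1$ and $\tau=T^{-1/2}$. Then

$$\tau>\epsilon,\qquad T\ge64,\qquad K/65\le T\le K/64. \tag{4.1}$$

Let $(s,\eta)=(2,C^{1/2})$ if $C\le\ln2$, and $(s,\eta)=(\lfloor e^C\rfloor,1)$ otherwise. In both cases

$$\ln\big(1+\eta^2(s-1)\big)\le C,\qquad\eta^2\ln s\ge C/2. \tag{4.2}$$

Put $d=\max\{1,\lfloor\eta^2T/64\rfloor\}$ and $\alpha=\eta d^{-1/2}$. Let $V\subset\mathbb{R}^{d\times s}$ be the set of matrices that have exactly one nonzero entry in each row, equal to $d^{-1/2}$. We regard them as unit vectors.

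**Lemma 4.1.** *There exist $M\ge\exp(CT/1536-1/24)$ points $c^1,\dots,c^M\in V$ such that $\alpha\langle c^\mu,c^{\mu'}\rangle\le\alpha-2\tau$ whenever $\mu\ne\mu'$.*

**Proof.** If $\eta^2T<64$, then $\eta<1$ by (4.1). Hence $CT=\eta^2T<64$, and $M=1$ will do.

Otherwise $\eta^2T/128\le d\le\eta^2T/64$, so $\alpha\ge8\tau$. It then suffices to make all inner products at most $3/4$. As in the Gilbert–Varshamov argument, take a maximal family with this property. For fixed $c\in V$ and uniformly random $c'\in V$, the number $d\langle c,c'\rangle$ is binomial with parameters $d$ and $1/s$. By the Chernoff–Hoeffding bound [Hoe63], it exceeds $3d/4$ with probability at most $e^{-d\theta}$, where

$$\theta=\frac34\ln\frac{3s}4+\frac14\ln\frac{s}{4(s-1)}\ \ge\ \frac{\ln s}6.$$

Indeed, $\theta>0.13$ for $s=2$, and $\theta\ge\frac34\ln s-0.57$ for $s\ge3$. Maximality gives $Me^{-d\theta}\ge1$. By (4.2), $\ln M\ge d\ln s/6\ge CT/1536$. $\square$

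The variables are $x=(\xi,v)\in\mathbb{R}^{d\times s}\times\mathbb{R}^T$. The scenarios are the pairs $(j,l)$ with $j=1{:}d$ and $l=1{:}s$. Let

$$S=\operatorname{conv}\{c^1,\dots,c^M\}\times[-\tau,\tau]^T,\qquad x^1=(c^1,0),\qquad p_{jl}(x)=\frac{1-\eta}{ds}+\alpha\xi_{jl}. \tag{4.3}$$

On $S$ we have $\xi\ge0$, $\sum_{jl}\xi_{jl}=d^{1/2}$, $|\xi|\le1$ and $|v|\le1$. Hence $p(x)$ is a probability vector and $|x-x^1|^2\le3$. For uniform $q$, Jensen's inequality and (4.2) give

$$D(p(x)\|q)\le\ln\Big(ds\sum_{jl}p_{jl}(x)^2\Big)=\ln\big(1-\eta^2+\eta^2s|\xi|^2\big)\le C.$$

The costs depend on a hidden index $\mu^*\in\{1{:}M\}$ and hidden signs $\sigma_{\mu t}\in\{-1,1\}$, $\mu=1{:}M$, $t=1{:}T$. *Block* $\mu$ consists of the following affine functions.

- The *signed pieces* are $\alpha\langle c^\mu,\xi\rangle\pm v_t$, $t=1{:}T$. Such a piece is *present* if its sign is $\sigma_{\mu t}$.
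- The *floor* is $\alpha\langle c^\mu,\xi\rangle$. It is *present* if $\mu\ne\mu^*$.

Let $\phi$ be the maximum of all present functions, and let

$$f_{jl}(x)=\phi(x)-\xi_{jl}+\frac{1-\eta}{s\,d^{1/2}}. \tag{4.4}$$

These costs are convex and polyhedral. Since $c^\mu\ge0$ and $\alpha\le1$, their subgradients have norm at most $\sqrt3$. By (4.3) and (4.4),

$$h(x)=\phi(x)-\alpha|\xi|^2\quad\text{on } S. \tag{4.5}$$

**Lemma 4.2.** *Every $\epsilon$-minimizer $(\xi,v)$ satisfies $\sigma_{\mu^*t}v_t<0$ for $t=1{:}T$.*

**Proof.** Consider the point with $\xi=c^{\mu^*}$ and $v_t=-\tau\sigma_{\mu^*t}$. There the present functions of block $\mu^*$ equal $\alpha-\tau$. By Lemma 4.1, those of the other blocks are at most $\alpha-\tau$. Hence $h^*\le-\tau<-\epsilon$.

Thus any $\epsilon$-minimizer $(\xi,v)$ has $h(\xi,v)<0$. Since $\xi$ is a convex combination of the points $c^\mu$, some $\mu$ satisfies $\langle c^\mu,\xi\rangle\ge|\xi|^2$. By (4.5), $\phi(\xi,v)<\alpha\langle c^\mu,\xi\rangle$. So the floor of block $\mu$ is absent, which means $\mu=\mu^*$, and $\sigma_{\mu t}v_t<0$ for all $t$. $\square$

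We must also specify the oracle. At $x$, it lists the functions of all blocks, present or not, by decreasing value. Ties are broken by a fixed order in which signed pieces precede floors. It scans this list up to the first present function. That function attains $\phi(x)$, and its value and gradient determine the answers for (4.4).

The next proof builds on the random-sign argument used for convex minimization in [GKNS21].

**Lemma 4.3.** *Let $\mu^*$ and all the signs be independent and uniformly distributed. A method that makes at most $N$ calls returns an $\epsilon$-minimizer with probability at most $1/2+2N/(MT)$.*

**Proof.** Condition on the method's own random choices. Consider the *reference run*, in which the oracle uses the same signs but all $M$ floors are present. This run is independent of $\mu^*$.

Say that $\sigma_{\mu t}$ is *read* when a scan first examines one of its two pieces. Given the signs read so far, the unread ones are independent and uniform. Hence each reading ends the current scan with probability $1/2$, and a call reads at most two signs in expectation. The expected number of blocks whose $T$ signs all get read is therefore at most $2N/T$. So block $\mu^*$ is completely read in the reference run with probability at most $2N/(MT)$.

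For each $t$, one of the pieces $\alpha\langle c^\mu,\xi\rangle\pm v_t$ precedes the floor of block $\mu$ in every list. Thus a floor is examined only after its block has been completely read. If block $\mu^*$ is not completely read in the reference run, then the actual run coincides with the reference run. In that case some $\sigma_{\mu^*t}$ is unread, and it is uniform given $\mu^*$ and the signs read, which determine the output. By Lemma 4.2, the conditional probability of success is then at most $1/2$. $\square$

**Theorem 4.4.** *Let $C\ge0$, $0<\epsilon<LR/32$ and $K=(2LR/\epsilon)^2$. There exist a polytope $S$ of radius at most $R$, affine probabilities satisfying (1.2), and a finite family of convex polyhedral $L$-Lipschitz costs with oracles, where $m\le n\le Ke^C$, with the following property. If a randomized method makes at most $N$ calls and returns an $\epsilon$-minimizer with probability at least $2/3$ on every member of the family, then*

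$$N\ge10^{-3}K\exp(10^{-5}CK).$$

*If $C\le1/4$, these problems satisfy (B) as well as (A), with $G=2L$ in both.*

**Proof.** Lemma 4.3 gives $N\ge MT/12$. By Lemma 4.1 and (4.1),

$$N\ge\frac{e^{-1/24}}{780}\,K\exp\Big(\frac{CK}{99840}\Big),$$

which implies the stated bound. Also $m=ds\le n=ds+T\le(s+1)T\le Ke^C$.

If $C\le1/4$, then $s=2$, $\eta\le1/2$ and $p_{jl}\ge1/(4d)$ on $S$. So (B) holds with $\Lambda=2d^{1/2}$ and $B=d^{-1/2}$, and $B\Lambda=2=L$. $\square$

We do not know whether (1.3) has the right dependence on large $C$ under (B) alone.

Finally, we show that Theorem 3.4 needs both access to the individual costs and some condition on the weights.

**Theorem 4.5.** *Let $S=[-n^{-1/2},n^{-1/2}]^n$, $x^1=0$, $R=1$, $L=2$, $C=\ln2$ and $\epsilon<1/16$. In each of the following settings there are fixed weights satisfying (1.2) and a family of differentiable convex costs for which any randomized method needs at least $e^{n/8}/3-1$ calls, in the worst case, to find an $\epsilon$-minimizer with probability $2/3$.*

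(i) *The weights are affine, but a call returns only $h(x)$ and $\nabla h(x)$.*

(ii) *The full oracle is available, $m=2$, and the weights are quadratic.*

**Proof.** Let $w$ be a uniformly random vertex of $S$, so that $|w|=1$, and write $t=\langle w,x\rangle$. The function $\chi(t)=t^2-(|t|-\frac12)_+^2$ is convex and differentiable, with $|\chi'|\le1$.

For (i), take $2n$ scenarios with

$$p_{j\pm}(x)=\frac{1\pm n^{1/2}x_j}{2n},\qquad f_{j\pm}(x)=\chi(t)\mp n^{1/2}w_j\,t.$$

Then $h(x)=\chi(t)-t^2=-(|t|-\frac12)_+^2$.

For (ii), take

$$p_1(x)=\tfrac12+\tfrac14|x|^2,\qquad p_2=1-p_1,\qquad f_1(x)=\tfrac14\big[|x-tw|^2+\chi(t)\big],\qquad f_2=f_1+1.$$

Then $f_1(x)=\frac14[|x|^2-(|t|-\frac12)_+^2]$ and $h(x)=\frac12-\frac14(|t|-\frac12)_+^2$.

In both cases the costs are convex, their gradients have norm at most $2$ on $S$, and (1.2) holds for uniform $q$. At any $x\in S$ with $|t|\le1/2$, the oracle's answer does not depend on $w$, and $h(x)\ge h(w)+1/16$.

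Run the method for $N$ calls with these $w$-independent answers. This yields $N+1$ points, including the output, that are independent of $w$. By Hoeffding's inequality [Hoe63], each has $|t|>1/2$ with probability at most $2e^{-n/8}$. If none does, this run is the actual one and its output is not an $\epsilon$-minimizer. Hence success with probability $2/3$ requires $2(N+1)e^{-n/8}\ge2/3$. $\square$
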